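\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Data-Driven Robust Optimization Remains Hard\\for Optimally Trained Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uncertainty sets for robust optimization can be learned from data by deep one-class classification (Deep SVDD). Goerigk and Kurtz proved that optimizing over such a set is strongly NP-hard. Their proof, like later and stronger results on neural network verification, chooses the weights by hand. This leaves open whether the sets that result from training are easier. We show that they are not. For every depth of at least two and every positive weight decay, the adversarial problem is strongly NP-hard to approximate within any polynomial factor, even if the given ReLU network is a global minimizer of the Deep SVDD objective on the given data and all global minimizers define the same compact set. Under the same restrictions the problem is W[1]-hard in the dimension, and the binary robust problem is $\Sigma_2^p$-hard. The results follow from a realization theorem: every positive definite signed sum of absolute values of integer linear forms is learned exactly, up to scaling and six auxiliary coordinates, from a data set of polynomial size. This holds for all sufficiently large widths and is stable under inexact training.
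\end{abstract}

\noindent\textbf{Keywords:} Robust optimization; deep one-class learning; weight decay; computational complexity

\section{Introduction}

A robust optimization model protects a decision against all scenarios in an uncertainty set \cite{BEN}. In applications this set has to be inferred from observations, for example by hypothesis tests \cite{BGK} or kernel methods \cite{SHY}. Goerigk and Kurtz \cite{GK} proposed to use the Deep SVDD model of Ruff et al.\ \cite{Ruff}. A network without bias terms is trained, with weight decay, to map the observations close to a fixed center. The uncertainty set is the preimage of a ball around this center. Robust solutions are found by repeatedly solving the adversarial problem, which maximizes a linear function over the set.

This problem is strongly NP-hard \cite[Theorem 5]{GK}. The proof uses bias terms, a specially designed activation function and radius zero, and it involves no training data. Much more is known about the related problem of verifying ReLU networks. It is hard in general \cite{Katz}, and also for one hidden layer and one output \cite{FGS}. Froese, Grillo, Hertrich and Stargalla \cite{FGHS} show that approximating the maximum of an $L$-layer network within any factor is NP-hard and W[$L-1$]-hard in the input dimension. They also show that enumerating linear regions is essentially optimal under the Exponential Time Hypothesis (ETH). Soltanalian \cite{Sol} proves that hardness survives random perturbations of the weights, and points out that this does not settle the case of trained networks. For binary uncertainty sets given by linear constraints, the robust problem is $\Sigma_2^p$-complete \cite{CS}.

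All of these reductions are free to choose the network or the set. A user of the method in \cite{GK} supplies only data, and the training objective chooses the network. There are reasons to hope that this helps. All observations have the same target, and weight decay favors layers of low rank in deep networks \cite{TVS}. To refute this hope we have to determine the global minimizers of a non-convex training problem, and we have to do so also far from the data, where the worst-case scenario may lie.

Designing data that lead a learner to a prescribed model is known as machine teaching \cite{Zhu}. For two layers and random inputs, recovery of a planted network has been proved with dual certificates \cite{AS,WHCP}, and we adopt this technique. For deeper ReLU networks, duality has been used to describe minimizers on special data, such as data of rank one \cite{EP}. Our main technical step is an explicit certificate for arbitrary signed sums of absolute values that stays valid at every depth.

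\textit{We obtain the following results:}
\begin{itemize}
\item We construct data on which every global minimizer of the Deep SVDD objective computes a prescribed function, at any fixed depth $L\ge2$. We also compute one minimizer explicitly (Theorem~\ref{thm:plant}).
\item We show that the resulting worst-case values are stable under inverse polynomial training errors (Corollary~\ref{cor:value}).
\item As our main result, we strengthen \cite[Theorem 5]{GK} to optimally trained networks. For these we prove inapproximability within every polynomial factor, W[1]-hardness, an ETH lower bound, and $\Sigma_2^p$-hardness of the robust problem (Theorem~\ref{thm:main}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

Let $[k]=\{1,\ldots,k\}$, let $e_i$ be the unit vectors and let $\|\cdot\|$ be the Euclidean norm. We write $\sigma(a)=a_+=\max\{a,0\}$ and $a_-=\sigma(-a)$, componentwise for vectors. A rational number is \textit{in unary} if its numerator and denominator are. Strong NP-hardness refers to this encoding.

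For $s,t\in\R$ and $B=\{b_1<\dots<b_k\}\subset\Z$ we have
\begin{align}
(|s|-|t|)_+&=\tfrac12|s+t|+\tfrac12|s-t|-|t|,\label{eq:id1}\\
\min\{|s|,2\dist(t,sB)\}&=|s|-\sum_{b\in B}(|s|-2|t-bs|)_+,\label{eq:id2}\\
2\dist(t,sB)&=\sum_{i\le k}|2t-2b_is|-\sum_{i<k}|2t-(b_i+b_{i+1})s|-|(b_k-b_1)s|.\label{eq:id3}
\end{align}
We use two further elementary facts.
\begin{enumerate}[(F1)]
\item Given $K$ nonzero integer vectors, we can find in polynomial time a vector with entries in $\{0,\ldots,K\}$ that is orthogonal to none of them. Indeed, choose the entries in order. Each given vector forbids at most one value, at the position of its last nonzero entry.
\item By Lagrange's theorem, a rational number $a/b=ab/b^2\ge0$ is a sum of four rational squares. For unary input, enumeration finds them in polynomial time.
\end{enumerate}

\subsection{Robust Optimization}

For a feasible set $X$ and an uncertainty set $U$ in $\R^N$, the \textit{robust problem} is $\min_{x\in X}\max_{c\in U}c^\top x$. The inner maximization for a given $x$ is the \textit{adversarial problem}.

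We reduce from two problems. Deciding whether a graph on $\nu$ vertices has a clique of size $k$ is NP-hard and W[1]-hard in $k$. Under ETH it cannot be done in time $\vartheta(k)\nu^{o(k)}$ for any computable $\vartheta$; see \cite{Cygan}. Deciding whether designated variables of a 3-CNF formula have an assignment that does not extend to a satisfying assignment is $\Sigma_2^p$-complete \cite{Stock}.

\subsection{Deep One-Class Learning}

Throughout we fix a depth $L\ge2$, a rational $\lambda>0$ and a rational center $\bar c\in\R^{d_L}$ with $\|\bar c\|=1$. A network $W=(W^1,\ldots,W^L)$ with $W^l\in\R^{d_l\times d_{l-1}}$ and $d_0=N$ computes the positively homogeneous function
\[
f_W(c)=W^L\sigma\bigl(W^{L-1}\cdots\sigma(W^1c)\bigr).
\]
The architecture in the experiments of \cite{GK} has this form with $L=3$. For data $c^1,\ldots,c^m$ and a radius $R\ge0$, the Deep SVDD objective and the uncertainty set are
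\[
\Phi(W)=\frac1m\sum_{i\in[m]}\|f_W(c^i)-\bar c\|^2+\frac\lambda2\sum_{l\in[L]}\|W^l\|_F^2,
\qquad
U(W,R)=\{c:\|f_W(c)-\bar c\|\le R\}.
\]
Let $\Phi^*$ be the infimum of $\Phi$ over all weights and all hidden widths $d_1,\ldots,d_{L-1}$. We call $W$ \textit{$\delta$-optimal} if $\Phi(W)\le\Phi^*+\delta$, and \textit{optimally trained} if $\Phi(W)=\Phi^*$. An optimally trained network is in particular a global minimizer for its own architecture.

For a network of any depth we put $P(W)=\prod_l\|W^l\|_F$. A network with one output is called \textit{scalar}.

\section{Prescribing Uncertainty Sets via Training Data}

\subsection{Definition and Properties of the Trained Sets}

By a \textit{gauge} we mean a function
\[
h(z)=\sum_{j\in I_+}|z^\top u^j|-\sum_{j\in I_-}|z^\top u^j|,\qquad u^1,\ldots,u^J\in\Z^n,
\]
where $I_+,I_-$ partition $[J]$ and $h(z)>0$ for all $z\ne0$. It need not be convex. Its size is $\langle h\rangle=n+J+\max_j\|u^j\|_\infty$. We put $N=n+6$ and write points of $\R^N$ as $(y,z)\in\R^6\times\R^n$.

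\begin{theorem}\label{thm:plant}
Given a gauge $h$, we can compute in time polynomial in $\langle h\rangle$ data $c^1,\ldots,c^m\in\R^N$, a network $W^*$ with $L$ layers and hidden widths $d,1,\ldots,1$, and numbers $\kappa,C>0$, all rational and in unary, such that $m,d=\mathcal O(nJ)$ and the following holds.
\begin{enumerate}[(i)]
\item $W^*$ is optimally trained, and $f_{W^*}(c)=g(c)\bar c$ for a function $g$ with
\[
g(0,z)=\kappa h(z),\qquad g(y,z)\ge\kappa\bigl(h(z)+\|y\|_1\bigr).
\]
\item If $W$ is $\delta$-optimal with $0\le\delta\le1/C$, then $\|f_W(c)-g(c)\bar c\|\le C\sqrt\delta\,\|c\|$ for all $c\in\R^N$.
\end{enumerate}
\end{theorem}

Since $W^*$ can be padded with zeros, all global minimizers of any $L$-layer architecture with $d_1\ge d$ compute exactly $g\bar c$. For the uncertainty set this has the following consequence. Let $\val_h(x')=\max\{z^\top x':h(z)\le1\}$.

\begin{corollary}\label{cor:value}
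Let $K\ge1$ satisfy $\|z\|\le Kh(z)$ for all $z$. Let $W$ be $\delta$-optimal with $\delta\le1/C$, and suppose that $\eta:=CK\sqrt\delta/\kappa\le\min\{R,1/2\}$. Then $U(W,R)$ is compact, and for every $x=(0,x')$,
\[
\frac{1+R}{(1+\eta)\kappa}\val_h(x')\le\max_{c\in U(W,R)}c^\top x\le\frac{1+R}{(1-\eta)\kappa}\val_h(x').
\]
If $W$ is optimally trained, the maximum equals $(1+R)\val_h(x')/\kappa$ for every $R\ge0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:plant} gives $\|f_W(c)-g(c)\bar c\|\le\eta g(c)$. Every $c\in U(W,R)$ therefore satisfies $(1-\eta)g(c)\le1+R$, which yields compactness and the upper bound. If $g(c)=(1+R)/(1+\eta)\ge1$, then $\|f_W(c)-\bar c\|\le(1+\eta)g(c)-1=R$. Applying this to points $(0,z)$ gives the lower bound.
\end{proof}

The next three subsections prove Theorem~\ref{thm:plant}. We extend $h$ to a function $G$ whose positive and negative neurons point, after rescaling, almost along two coordinate axes. We then build a linear functional that bounds $P(W)$ from below and is tight only for $G$, first for two layers and then for any depth. Finally we choose data whose residuals reproduce this functional.

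We write $a=\Os(b)$ if $|a|\le b\cdot\mathrm{poly}(\langle h\rangle)$, where the polynomial depends only on $L,\lambda,\bar c$. The construction uses an integer $M$, which has to satisfy finitely many conditions of the form $\Os(1/M)\le1$. We take for $M$ a sufficiently high fixed power of $\langle h\rangle$.

\subsection{A Certificate for Single Neurons}

Let $r=\lceil\max_j\|u^j\|\rceil$. By Lagrange's theorem we can prepend four integers to $u^j$ to get $v^j\in\Z^{4+n}$ with $\|v^j\|=r$. Define
\[
V=\{\pm v^j:j\in[J]\}\cup\{\pm re_i:i\in[4]\},\quad
\Omega_+=\{(1,\pm1,v):v\in V\},\quad
\Omega_-=\{(0,1,v):v\in V\}.
\]
No two vectors of $\Omega=\Omega_+\cup\Omega_-$ are parallel. Let $\R\Omega$ be the union of the lines they span. For $p=(p_1,p_2,\hat p)\in\R^N$ let
\[
G(p)=\sum_{j\in I_+}|p_1+p_2+\hat p^\top v^j|-\sum_{j\in I_-}|p_2+\hat p^\top v^j|+(Jr+1)\sum_{i=3}^6\sum_{\pm,\pm}|p_1\pm p_2\pm rp_i|.
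\]
At $p=(y,z)$, the term with index $j$ differs from $|z^\top u^j|$ by at most $r\|y\|_1$, and the final double sum is at least $\|y\|_1$. Hence
\begin{equation}\label{eq:G}
G(0,z)=h(z),\qquad G(y,z)\ge h(z)+\|y\|_1.
\end{equation}
In particular $G\ge1$ at nonzero integer points. Collecting terms gives $G(p)=\sum_{\omega\in\Omega}a_\omega|\omega^\top p|$ with $a_\omega\ge0$ on $\Omega_+$ and $a_\omega\le0$ on $\Omega_-$. Put $A_\pm=\sum_{\omega\in\Omega_\pm}|a_\omega|$, so that $G(\pm e_1)=A_+\ge1$.

The rescaling is $D=\mathrm{diag}(S,T,1,\ldots,1)$, where
\[
T=M-\frac{r^2}{4M},\quad T'=M+\frac{r^2}{4M},\quad S=M^3-\frac{T'^2}{4M^3},\quad S'=M^3+\frac{T'^2}{4M^3}.
\]
Both $T'-T$ and $S'-S$ are $\Os(1/M)$. Moreover $T'^2=T^2+r^2$ and $S'^2=S^2+T^2+r^2$, so $\|D\omega\|$ equals $S'$ on $\Omega_+$ and $T'$ on $\Omega_-$. We set
\[
P_0=2\sum_{\omega\in\Omega}|a_\omega|\,\|D\omega\|=2A_+S'+2A_-T'.
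\]

\begin{lemma}\label{lem:pen}
We can compute a function $\pi:\R\times\R^{4+n}\to\R_+$, independent of $M$, with the following properties. It is a rational linear combination of $\mathcal O(nJ)$ absolute values of integer linear forms, with all numerators and denominators $\Os(1)$. It is even and $\frac12$-Lipschitz in its first argument, $\pi(0,\cdot)=0$, $\pi(1,v)=0$ for $v\in V$, and
\[
\min\{|s|,\dist(v,sV)\}\le\Os(1)\,\pi(s,v)\qquad\text{for all }s,v.
\]
\end{lemma}

\begin{proof}
By (F1), choose an integer vector $q$ such that $v\mapsto q^\top v$ is injective on $V$. Let $K=4r+4$ and $\mathcal E=\{q\}\cup\{e_i,\,Kq+e_i:i\in[4+n]\}$. Define
\[
\Pi(s,v)=\sum_{w\in\mathcal E}\min\{|s|,\,2\dist(w^\top v,\,s\,w^\top V)\}.
\]
We obtain $\pi$ by dividing $\Pi$ by an integer of size $\Os(1)$ that is at least twice its Lipschitz constant. All claims but the last follow from \eqref{eq:id1}, \eqref{eq:id2} and $V=-V$.

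For the last claim we may assume $s=1$ and $\eps:=\Pi(1,v)<1$. Then some $v'\in V$ has $|q^\top(v-v')|\le\eps/2$. For each $i$ we have $|v_i|\le r+\frac12$, and some $v''\in V$ has $|Kq^\top(v-v'')+v_i-v_i''|\le\eps/2$. It follows that $K|q^\top(v'-v'')|\le K/2+2r+1<K$, so $v''=v'$. Thus $|v_i-v_i'|\le(K+1)\eps/2$ for all $i$.
\end{proof}

For $\omega=(s,t,v)\in\R^N$ we define
\[
\psi(\omega)=S'|s|-T'(|t|-|s|)_+-(|s|-|t|)_++\pi(t,v)-2\pi(s,v).
\]

\begin{lemma}\label{lem:psi}
We have $\psi(\omega)=\pm\|D\omega\|$ for $\omega\in\Omega_\pm$, and $\|D\omega\|-|\psi(\omega)|\ge\dist(\omega,\R\Omega)/S'$ for all $\omega\in\R^N$.
\end{lemma}

\begin{proof}
The first claim follows by substitution. For the second we may assume $s,t\ge0$ by symmetry. Let $\rho_s=\dist(v,sV)$. All points of $sV$ have norm $rs$, so
\[
rs-\|v\|\le\min\{\rho_s,2rs-\rho_s\}\le2r\min\{s,\rho_s\}-\rho_s\le\Os(1)\pi(s,v)-\rho_s,
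\]
and the same holds with $t$ in place of $s$. The Cauchy--Schwarz inequality now gives
\begin{align*}
\|D\omega\|&\ge\frac{S^2s+T^2t+r\|v\|}{S'}=S's-\frac{T^2}{S'}(s-t)-\frac r{S'}(rs-\|v\|)
\ge S's-\frac{|s-t|}4-\pi(s,v)+\frac{\rho_s}{S'},\\
\|D\omega\|&\ge\frac{T^2t+r\|v\|}{T'}=T't-\frac r{T'}(rt-\|v\|)\ge T't-\pi(t,v)+\frac{\rho_t}{T'}.
\end{align*}
The Lipschitz property of $\pi$ gives
\[
(S'-2)s-T't+\pi(t,v)\le\psi(\omega)\le S's-\tfrac12|s-t|-\pi(s,v).
\]
Therefore $\|D\omega\|-\psi(\omega)\ge(|s-t|+\rho_s)/S'$ and $\|D\omega\|+\psi(\omega)\ge(s+\rho_t)/S'$. The two numerators are at least the distances from $\omega$ to $\R\Omega_+$ and $\R\Omega_-$, respectively.
\end{proof}

Write $\psi=\psi_0+\psi_1$ with $\psi_0(\omega)=S|s|-T(|t|-|s|)_+$. By \eqref{eq:id1} and Lemma~\ref{lem:pen}, both parts are sums of terms $\alpha|\omega^\top p|$ with $p\in\Z^N\setminus\{0\}$. Replacing each term by $\alpha(F(p)+F(-p))$ defines linear functionals $\Lambda_0,\Lambda_1$ on functions $F:\R^N\to\R$. Explicitly,
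\[
\Lambda_0(F)=(S+T)\sum_\pm F(\pm e_1)-\frac T2\sum_{\pm,\pm}F(\pm e_1\pm e_2),
\]
and all coefficients of $\Lambda_1$ are $\Os(1)$. The sum $\Lambda=\Lambda_0+\Lambda_1$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda\bigl(p\mapsto\sigma(\omega^\top p)\bigr)=\psi(\omega),\qquad\Lambda(G)=P_0,\qquad\Lambda_0(G)=2A_+S+2A_-T=P_0+\Os(1/M).
\end{equation}
For a finite set $Q$ let $\|F\|_Q=\max_{p\in Q}|F(p)|$.

\begin{lemma}\label{lem:Q}
We can compute a set $Q$ of $\mathcal O(nJ)$ nonzero integer points of norm $\Os(1)$, containing all points used by $\Lambda_0$ and $\Lambda_1$, such that every function $H(p)=\sum_{\omega\in\Omega}b_\omega|\omega^\top p|+w^\top p$ satisfies $|H(p)|\le\Os(1)\|H\|_Q\|p\|$ for all $p$.
\end{lemma}

\begin{proof}
By (F1), choose $q$ with $q^\top(\|\omega\|^2\omega'-(\omega^\top\omega')\omega)\ne0$ for all distinct $\omega,\omega'\in\Omega$. Put $p^\omega=(r^2+3)(\|\omega\|^2q-(\omega^\top q)\omega)$. Then $\omega^\top p^\omega=0$, while $|\omega'^\top p^\omega|>|\omega'^\top\omega|$ for $\omega'\ne\omega$. Hence
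\[
H(p^\omega+\omega)+H(p^\omega-\omega)-2H(p^\omega)=2\|\omega\|^2b_\omega,\qquad H(e_i)-H(-e_i)=2w_i.
\]
It suffices to add the points in these equations to those used by $\Lambda_0$ and $\Lambda_1$.
\end{proof}

From now on we write $\Lambda(F)=\sum_{p\in Q}\alpha_pF(p)$, where $\alpha_p=\Os(M^3)$.

\subsection{Extension to Deep Networks}

For a scalar network with $W^1\ne0$ let $\hat W=W^1/\|W^1\|_F$ and $\chi(c)=\|\sigma(\hat Wc)\|$. The next lemma removes one layer. Where the network is positive, the resulting error is \textit{linear} in the decrease of $P$. This is what allows us to identify the minimizers exactly.

\begin{lemma}\label{lem:collapse}
Let $W$ be a scalar network with $l\ge3$ layers such that $f=f_W$ is positive somewhere, and let $P=P(W)$. There is a scalar network $\tilde W$ with $l-1$ layers, the same matrix $\hat W$ and $\Delta:=P-P(\tilde W)\ge0$, whose function $\tilde f$ satisfies:
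\begin{enumerate}[(i)]
\item $\tilde f(c)-f(c)\le2\Delta\chi(c)$ and $|f(c)-\sigma(\tilde f(c))|\le\sqrt{2P\Delta}\,\chi(c)$ for all $c$;
\item $f(c)-\tilde f(c)\le\Delta P\chi(c)^2/(2f(c))$ if $f(c)>0$;
\item $\sum_\pm(f-\tilde f)(\pm c)\le\Delta P\max_\pm\chi(\pm c)^2/(2\min_\pm f(\pm c))$ if $f(c),f(-c)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize all layers to Frobenius norm one. Then $f(c)=Pa^\top\sigma(B\phi(c))$, where $\|a\|=\|B\|_F=1$ and $\phi(c)$ is the output of layer $l-2$. We have $\|\phi(c)\|\le\chi(c)$ and $a_+\ne0$. Define
\[
\tilde f(c)=Pa_+^\top B\phi(c),
\]
so that $P(\tilde W)=\nu P$ with $\nu=\|B^\top a_+\|\le\|a_+\|\le1$. Let $b=a_+/\|a_+\|$ and $E=B-bb^\top B$. Both $\|E\|_F^2=1-\|B^\top b\|^2$ and $\|a_-\|^2$ are at most $1-\nu^2\le2\Delta/P$. With $u=B\phi(c)$ we have
\[
f(c)-\tilde f(c)=P(a_+^\top u_--a_-^\top u_+).
\]

\textit{Part (i):} On the support of $a_-$, the vectors $u$ and $E\phi(c)$ agree. Hence $a_-^\top u_+\le\|a_-\|\,\|E\phi(c)\|\le2\Delta\chi(c)/P$. The second inequality follows from $\sigma(\tilde f(c))=Pa^\top\sigma(u-E\phi(c))$.

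\textit{Part (ii):} We have
\[
\|E\phi(c)\|^2=\|u\|^2-(b^\top u)^2\ge(b^\top(u_++u_-))^2-(b^\top u)^2\ge4(a_+^\top u_+)(a_+^\top u_-).
\]
Since $Pa_+^\top u_+\ge f(c)$, this gives
\begin{equation}\label{eq:err}
f(c)-\tilde f(c)\le\frac{P^2\|E\phi(c)\|^2}{4f(c)},
\end{equation}
which implies (ii).

\textit{Part (iii):} The vectors $\sigma(\pm\hat Wc)$ are orthogonal. So every matrix $A$ satisfies $\sum_\pm\|A\sigma(\pm\hat Wc)\|^2\le\|A\|_F^2\max_\pm\chi(\pm c)^2$. Take $A=E$ if $l=3$, and the normalized second layer if $l>3$. In both cases we get $\sum_\pm\|E\phi(\pm c)\|^2\le\|E\|_F^2\max_\pm\chi(\pm c)^2$. Now add \eqref{eq:err} for $c$ and $-c$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $W$ be a scalar network with $L$ layers and arbitrary widths. Put $P=P(W)$ and $F(p)=f_W(D^{-1}p)$, and suppose that $\|F-G\|_Q\le M^{-4}$. Then $\eps:=P-\Lambda(F)\ge0$. If $\eps\le1/M$, then
\[
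|F(p)-G(p)|\le\Os(M^3)\bigl(\|F-G\|_Q+\sqrt\eps\bigr)\|p\|\qquad\text{for all }p\in\R^N.
\]
\end{lemma}

\begin{proof}
We may assume $\eps\le1/M$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:near}
P\le P_0+\Os(1/M),\qquad\Lambda_0(F)=P_0+\Os(1/M).
\end{equation}

\textit{Step 1: the first layer.} Let $w_j$ be the rows of $W^1$. As in path norm estimates \cite{NTS}, let $\mu=|W^L|\cdots|W^2|$ with entrywise absolute values, so that $\|\mu\|\,\|W^1\|_F\le P$. Then $|f_W(c)-f_W(c')|\le\sum_j\mu_j|\sigma(w_jc)-\sigma(w_jc')|$. The identity $|\sigma(s)-\sigma(t)|+|\sigma(-s)-\sigma(-t)|=|s-t|$ yields
\[
f_W(c)+f_W(-c)-f_W(c')-f_W(-c')\le\sum_j\mu_j|w_j(c-c')|.
\]
We use this first with $c=e_1$ and $c'=0$. We then average it over $c'=(T/S)e_1\pm e_2$ with $c=(1+T/S)e_1$, which gives $\Lambda_0(F)\le\sum_j\mu_j\max\{|w_{j1}|,|w_{j2}|\}$. Let $\xi_1,\xi_2$ be the squared norms of the first two columns of $\hat W$, and $\xi_3=1-\xi_1-\xi_2$. By Cauchy--Schwarz,
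\begin{equation}\label{eq:path}
S\bigl(F(e_1)+F(-e_1)\bigr)\le P\sqrt{\xi_1},\qquad\Lambda_0(F)\le P\sqrt{\xi_1+\xi_2}\le P.
\end{equation}
These inequalities hold for every scalar network with at least two layers and $W^1\neq0$.

From \eqref{eq:near} and \eqref{eq:path} we get $P=P_0+\Os(1/M)=2A_+S+\Os(M)$. Using $1-\xi\le2(1-\sqrt\xi)$ we also get $P\xi_2=\Os(M)$ and $P\xi_3=\Os(1/M)$. Write $\chi_p=\chi(D^{-1}p)$. For $p\in Q$ it follows that
\begin{equation}\label{eq:chi}
P\chi_p^2\le3P\Bigl(\frac{\xi_1p_1^2}{S^2}+\frac{\xi_2p_2^2}{T^2}+\xi_3\|\hat p\|^2\Bigr)=\Os(1/M),\qquad\chi_p=\Os(M^{-2}).
\end{equation}
Furthermore $\chi_{e_1}^2+\chi_{-e_1}^2\le S^{-2}$ and $\chi_{\pm e_1}\ge F(\pm e_1)/P\ge0.45/S$. Hence
\begin{equation}\label{eq:chi1}
\chi_{\pm e_1}^2\le0.8/S^2.
\end{equation}

\textit{Step 2: removing layers.} We apply Lemma~\ref{lem:collapse} repeatedly. Let $F=F_L,\ldots,F_2$ be the resulting functions in the coordinates $p$. Let $P=P_L\ge\dots\ge P_2$ be the norm products and $\Delta_l=P_l-P_{l-1}$. The function $\chi$ never changes. We show by downward induction that $\|F_l-G\|_Q\le1/M$. This implies $F_l\ge\frac12$ on $Q$, so the lemma stays applicable.

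Suppose the claim holds for $L,\ldots,l$, where $l\ge3$. Parts (i) and (ii) of the lemma and \eqref{eq:chi} give
\begin{equation}\label{eq:step1}
\|F_l-F_{l-1}\|_Q\le\Os(1/M)\Delta_l.
\end{equation}
Next we apply part (iii) and \eqref{eq:chi1} to the positive terms of $\Lambda_0$, and part (i) to its negative terms:
\begin{equation}\label{eq:step2}
\Lambda_0(F_l-F_{l-1})\le\Bigl(\frac{0.8\,(S+T)P}{2S^2(A_+-1/M)}+\Os(TM^{-2})\Bigr)\Delta_l\le0.85\,\Delta_l.
\end{equation}
Sum \eqref{eq:step2} over the steps made so far and use $\Lambda_0(F_{l-1})\le P_{l-1}$ from \eqref{eq:path}. This gives $0.15(P-P_{l-1})\le P-\Lambda_0(F)=\Os(1/M)$. Summing \eqref{eq:step1} now gives $\|F-F_{l-1}\|_Q=\Os(M^{-2})$, which completes the induction.

\textit{Step 3: two layers.} By \eqref{eq:step1}, \eqref{eq:step2} and the bound on the coefficients of $\Lambda_1$, we have $\Lambda(F-F_2)\le0.9(P-P_2)$. Write $F_2(p)=\sum_jb_j\sigma(\omega_j^\top p)$, where the $D\omega_j$ are the rows of the first layer. Then $P_2\ge\sum_j|b_j|\,\|D\omega_j\|$ and $\Lambda(F_2)=\sum_jb_j\psi(\omega_j)$. Lemma~\ref{lem:psi} yields
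\[
\eps\ge0.1(P-P_2)+\frac1{S'}\sum_j|b_j|\dist(\omega_j,\R\Omega)\ge0.
\]
Move each $\omega_j$ to a nearest point of $\R\Omega$. The resulting function $G'$ satisfies $|F_2(p)-G'(p)|\le S'\eps\|p\|$. Together with \eqref{eq:step1} this shows $\|G'-G\|_Q\le\|F-G\|_Q+\Os(M^3)\eps$. Since $\sigma(t)=(|t|+t)/2$, Lemma~\ref{lem:Q} applies to $G'-G$. This proves the asserted bound for $|F_2-G|$. Finally, $G\ge0$, $\Delta_l\le10\eps$ and Lemma~\ref{lem:collapse}(i) give
\[
|F_l(p)-G(p)|\le|F_{l-1}(p)-G(p)|+\sqrt{20P\eps}\,\|p\|,
\]
and summing over $l$ finishes the proof.
\end{proof}

\subsection{Construction of the Training Data}

\begin{proof}[Proof of Theorem~\ref{thm:plant}]
Set $\theta=M^{-5}$, $\gamma=\lambda\theta^2$, $\kappa=\theta^L/P_0$ and $g(c)=\kappa G(Dc)$. The properties of $g$ in (i) follow from \eqref{eq:G}.

\textit{The data.} Let $m=9|Q|$ and $\beta_p=m\gamma\alpha_pG(p)/(2P_0)=\Os(\gamma)$ for $p\in Q$. We need rational numbers $\rho_{p,1},\ldots,\rho_{p,9}$ with
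\begin{equation}\label{eq:res}
\sum_{k\in[9]}\rho_{p,k}(1-\rho_{p,k})=\beta_p,\qquad|\rho_{p,k}|\le2|\beta_p|\le\tfrac12.
\end{equation}
Let $t_0=\beta_p+2\beta_p^2$. As $|\beta_p|\le1/5$, the number $t_0-t_0^2-\beta_p=2\beta_p^2-t_0^2$ lies in $[0,2\beta_p^2]$. By (F2) it equals $2(t_1^2+\dots+t_4^2)$ for rational $t_i$. The nine numbers $t_0,\pm t_1,\ldots,\pm t_4$ satisfy \eqref{eq:res}. The data points are
\[
c^{p,k}=\frac{1-\rho_{p,k}}{\kappa G(p)}\,D^{-1}p\qquad(p\in Q,\ k\in[9]),
\]
so that $g(c^{p,k})=1-\rho_{p,k}$.

\textit{The network $W^*$.} By (F2), write $|a_\omega|\,\|D\omega\|/P_0=\sum_{i\in[4]}t_{\omega,i}^2$ with rational $t_{\omega,i}\ge0$. The first layer has the $d=8|\Omega|$ rows $\pm\theta t_{\omega,i}D\omega/\|D\omega\|$. Let $b$ have the corresponding entries $\theta\,\mathrm{sign}(a_\omega)t_{\omega,i}$. For $L=2$ the last layer is $\bar cb^\top$. For $L\ge3$ the remaining layers are $b^\top,\theta,\ldots,\theta,\theta\bar c$. Each layer has Frobenius norm $\theta$. Since $G\ge0$, the network computes $g\bar c$. Thus
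\[
\Phi_0:=\Phi(W^*)=\frac1m\sum_{p,k}\rho_{p,k}^2+\frac{\gamma L}2=\Os(\gamma).
\]
All numbers constructed have numerators and denominators bounded by a fixed power of $M$.

\textit{Optimality.} Let $W$ have arbitrary widths and satisfy $\Phi(W)\le\Phi_0+\delta$ with $0\le\delta\le\gamma$. Replacing $W^L$ by $\kappa^{-1}\bar c^\top W^L$ gives a scalar network. Define $F$ and $P$ for it as in Lemma~\ref{lem:rigid}. With $\zeta_p=F(p)/G(p)-1$ we have
\[
\bar c^\top\bigl(f_W(c^{p,k})-\bar c\bigr)=(1-\rho_{p,k})\zeta_p-\rho_{p,k}.
\]
From $\Phi(W)=\Os(\gamma)$ we obtain $\zeta_p=\Os(M^{-5})$, so Lemma~\ref{lem:rigid} applies. It shows
\[
\tau:=\frac{\Lambda(F)}{P_0}\le\frac P{P_0}\le\frac{P(W)}{\theta^L}=:\hat\tau.
\]
Let $\Gamma(t)=\frac L2(t^{2/L}-1)$. By the inequality of arithmetic and geometric means, the regularization term of $W$ is at least $\gamma L/2+\gamma\Gamma(\hat\tau)$. By \eqref{eq:res}, the mixed terms of the squared loss add up to $-\frac2m\sum_p\beta_p\zeta_p=-\gamma(\tau-1)$. Therefore
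\[
\Phi(W)-\Phi_0\ge\frac9{4m}\sum_p\zeta_p^2-\gamma(\tau-1)+\gamma\Gamma(\hat\tau).
\]
We have $(\tau-1)^2\le\Os(1)\sum_p\zeta_p^2\le\frac14$, and hence $\Gamma(\tau)\ge\ln\tau\ge(\tau-1)-(\tau-1)^2$. The term $\gamma(\tau-1)^2$ is at most $\frac1m\sum_p\zeta_p^2$, so
\begin{equation}\label{eq:gap}
\delta\ge\Phi(W)-\Phi_0\ge\frac1m\sum_p\zeta_p^2+\gamma\bigl(\Gamma(\hat\tau)-\Gamma(\tau)\bigr)\ge0.
\end{equation}
This shows $\Phi^*=\Phi_0$ and proves (i).

\textit{Stability.} By \eqref{eq:gap}, $\|F-G\|_Q=\Os(\sqrt\delta)$ and $\ln\hat\tau\le\Gamma(\hat\tau)\le\Gamma(\tau)+1\le\frac32$. So $\hat\tau\le5$. Since $\Gamma'\ge\frac15$ on $(0,5]$, we obtain $\hat\tau-\tau\le5\delta/\gamma$, and hence $P-\Lambda(F)\le5P_0\delta/\gamma$. For $\delta\le\gamma/(5P_0M)$, Lemma~\ref{lem:rigid} therefore bounds
\[
|\bar c^\top f_W(c)-g(c)|=\kappa\,|F(Dc)-G(Dc)|
\]
by a fixed power of $M$ times $\sqrt\delta\,\|c\|$. The component of $f_W(c)$ orthogonal to $\bar c$ has norm at most
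\[
\sqrt{P(W)^2-\kappa^2P^2}\,\|c\|\le\theta^L\sqrt{\hat\tau^2-\tau^2}\,\|c\|\le\sqrt{50\delta/\gamma}\,\|c\|.
\]
Thus (ii) holds when $C$ is a suitable fixed power of $M$.
\end{proof}

\subsection{Complexity of Robust Optimization after Training}

A \textit{trained instance} consists of rational data together with a rational network $W$ that is optimally trained on them. We also require that all optimally trained networks compute the same function and that $U(W,R)$ is compact. The radius $R$ may be any fixed nonnegative rational number, or any fixed quantile of the training radii $\|f_W(c^i)-\bar c\|$ as proposed in \cite{GK}. Since $W$ is part of the input, the following hardness does not come from the cost of training. We denote the binary encoding length of an instance by $\ell$.

\begin{theorem}\label{thm:main}
For every fixed $L\ge2$, $\lambda$ and $\bar c$, each of these choices of $R$, and every constant $a\ge0$, the following holds on trained instances.
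\begin{enumerate}[(i)]
\item Approximating $\max_{c\in U(W,R)}c^\top x$ within a factor of $\ell^a$ is strongly NP-hard, even if $x$ is a coordinate vector.
\item The same task is W[1]-hard with respect to $N$. Under ETH it cannot be solved in time $\vartheta(N)\ell^{o(N)}$ for any computable function $\vartheta$.
\item The robust problem $\min_{x\in X}\max_{c\in U(W,R)}c^\top x$ is $\Sigma_2^p$-hard for sets $X\subseteq\{0,1\}^N$ given by linear equations, even with all numbers in unary.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Parts (i) and (ii):} As in \cite{FGHS}, we spend one coordinate on each vertex of the clique. Take a graph on $[\nu]$ with at least one edge, and let $2\le k\le\nu$. Let $B$ be the set of numbers $i+\nu j$ over all ordered pairs $(i,j)$ of adjacent vertices. For $z=(z_0,z_1,\ldots,z_k)$ and an integer $q\ge1$ define
\[
H(z)=\nu\sum_{i\in[k]}\dist(z_i,z_0[\nu])+\sum_{1\le i<j\le k}\dist(z_i+\nu z_j,z_0B),\qquad h(z)=|z_0|+2qH(z).
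\]
We have $\|z\|_1\le(k\nu+1)h(z)$. So by \eqref{eq:id3}, $h$ is a gauge whose number of terms is polynomial in $\nu$ and independent of $q$. Let $x'$ select the coordinate $z_0$.

If $i_1,\ldots,i_k$ is a clique, then $H(1,i_1,\ldots,i_k)=0$ and $\val_h(x')=1$. Suppose there is no clique of size $k$, and let $z_0=1$. Round each $z_i$ to a nearest $z_i^*\in[\nu]$. Since $(i,j)\mapsto i+\nu j$ is injective on $[\nu]^2$, some pair $i<j$ has $z_i^*+\nu z_j^*\notin B$. For this pair,
\[
\dist(z_i+\nu z_j,B)\ge1-|z_i-z_i^*|-\nu|z_j-z_j^*|,
\]
so $H(z)\ge1$. By homogeneity $\val_h(x')\le1/(1+2q)$.

Theorem~\ref{thm:plant} turns $h$ into a trained instance with $N=k+7$. The radius $R$ is computable, because the training radii are the numbers $|\rho_{p,k}|$. By Corollary~\ref{cor:value}, the adversarial value is $(1+R)/\kappa$ if there is a clique. Otherwise it is positive but smaller by a factor of at least $1+2q$.

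Since $m,d=\mathcal O(nJ)$, we have $\ell\le\mathrm{poly}(\nu)\log(2q)$. A sufficiently high fixed power $q$ of $\nu$ therefore gives $1+2q>\ell^{2a}$, and all numbers remain polynomially bounded. This proves (i). As $N=k+7$, it also proves (ii).

\textit{Part (iii):} Take a 3-CNF formula with $\nu\ge1$ designated variables. Introduce a binary variable for each literal and two binary slack variables for each clause. Require that complementary literals sum to one, and that the literals and slacks of each clause sum to three. Write this system as $A\zeta=b$, and let $\alpha$ be the sum of the entries of $A$. With $q=2\nu(\alpha+1)+2$ define the gauge
\[
h(z_0,\zeta)=|z_0|+2q\sum_i\dist(\zeta_i,z_0\{0,1\})+q\|A\zeta-z_0b\|_1.
\]
Let $X$ consist of the binary vectors $x=(0,x')$ that select one literal of each designated variable and vanish elsewhere. If the selected assignment extends to a satisfying one, then $\val_h(x')\ge\nu$.

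Suppose it does not extend, and let $h(z_0,\zeta)\le1$. Then $|z_0|\le1$, and $\|\zeta-z_0\zeta^*\|_1\le1/q$ for a binary vector $\zeta^*$. If $A\zeta^*=b$, then $\zeta^*$ misses a selected literal, and the objective value is at most $\nu-1+1/q$. Otherwise $|z_0|\le|z_0|\,\|A\zeta^*-b\|_1\le(\alpha+1)/q$, and the objective value is at most $(\nu(\alpha+1)+1)/q=\frac12$. In both cases $\val_h(x')\le\nu-\frac12$.

By Theorem~\ref{thm:plant} and Corollary~\ref{cor:value}, the robust value of the resulting trained instance is at most $(1+R)(\nu-\frac12)/\kappa$ exactly if some assignment does not extend.
\end{proof}

The condition $L\ge2$ is best possible, since for $L=1$ the function $f_W$ is linear and the adversarial problem is convex. For fixed $L$, the order of the exponent in (ii) matches the decomposition of $U(W,R)$ into $\ell^{\mathcal O(N)}$ convex pieces in \cite[Corollary 2]{GK}.

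The gap in (i) and (ii) does not depend on exact training. For fixed $R>0$, Corollary~\ref{cor:value} with $K=k\nu+1$ shows that it shrinks by a factor of at most three for \textit{all} $\delta$-optimal networks, where $\delta$ is inverse polynomial in $\nu$.

It does not depend on exact data either. Comparison with the zero network shows that, on any data, a global minimizer has regularization term at most one. Its Lipschitz constant is therefore at most $P(W)\le(2/(\lambda L))^{L/2}$. Hence, if all data points are moved by a sufficiently small inverse polynomial distance, every global minimizer with $d_1\ge d$ for the new data is $\delta$-optimal for the original data.

\section{Conclusions}

We showed that optimal training does not remove the computational difficulty of Deep SVDD uncertainty sets. Suitable data force every sufficiently wide network, of any fixed depth, to learn a prescribed gauge. As a result, unless $\mathrm P=\mathrm{NP}$, no polynomial time method for generating scenarios has a polynomial approximation guarantee, even if it uses the training data and the optimality of the network. Unless the polynomial hierarchy collapses, the binary robust problem also has no mixed-integer linear reformulation that can be constructed in polynomial time.

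Our data sets are worst-case constructions, and the results concern global and nearly global minimizers of the Deep SVDD objective. They do not cover the iterates of a particular gradient method, or the quantile loss used in the experiments of \cite{GK}. For arbitrary weights, the lower bounds of \cite{FGHS} become stronger as the depth grows. Whether this also happens for optimally trained networks remains open.

\begin{thebibliography}{99}\small
\bibitem{AS} S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. \textit{ICML}, 2021.
\bibitem{BEN} A. Ben-Tal, L. El Ghaoui and A. Nemirovski. \textit{Robust Optimization}. Princeton University Press, 2009.
\bibitem{BGK} D. Bertsimas, V. Gupta and N. Kallus. Data-driven robust optimization. \textit{Mathematical Programming} 167, 2018.
\bibitem{CS} M. Claus and M. Simmoteit. A note on $\Sigma_2^p$-completeness of a robust binary linear program with binary uncertainty set. \textit{Operations Research Letters} 48, 2020.
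\bibitem{Cygan} M. Cygan et al. \textit{Parameterized Algorithms}. Springer, 2015.
\bibitem{EP} T. Ergen and M. Pilanci. Revealing the structure of deep neural networks via convex duality. \textit{ICML}, 2021.
\bibitem{FGHS} V. Froese, M. Grillo, C. Hertrich and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. \textit{ICLR}, 2026. Extended version of September 2026, arXiv:2509.22849.
\bibitem{FGS} V. Froese, M. Grillo and M. Skutella. Complexity of injectivity and verification of ReLU neural networks. \textit{COLT}, 2025.
\bibitem{GK} M. Goerigk and J. Kurtz. Data-driven robust optimization using unsupervised deep learning. \textit{Computers \& Operations Research} 151, 106087, 2023. Numbering as in arXiv:2011.09769.
\bibitem{Katz} G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. \textit{CAV}, 2017.
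\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. \textit{COLT}, 2015.
\bibitem{Ruff} L. Ruff et al. Deep one-class classification. \textit{ICML}, 2018.
\bibitem{SHY} C. Shang, X. Huang and F. You. Data-driven robust optimization based on kernel learning. \textit{Computers \& Chemical Engineering} 106, 2017.
\bibitem{Sol} M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
\bibitem{Stock} L. Stockmeyer. The polynomial-time hierarchy. \textit{Theoretical Computer Science} 3, 1976.
\bibitem{TVS} N. Timor, G. Vardi and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. \textit{ALT}, 2023.
\bibitem{WHCP} Y. Wang, Y. Hua, E. Cand\`es and M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: Neural isometry and exact recovery. arXiv:2209.15265, 2022.
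\bibitem{Zhu} X. Zhu. Machine teaching: An inverse problem to machine learning and an approach toward optimal education. \textit{AAAI}, 2015.
\end{thebibliography}

\end{document}
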